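# Optimal Extrapolation in the Method of Weighting for Equality Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Loan bounded the error of Richardson extrapolation in the method of weighting. We determine the smallest worst-case error that any extrapolation rule, linear or not, can achieve with prescribed weights not exceeding $M$. Errors are measured in the energy norm of the weight $M$, and the generalized singular values are at most $\nu$. For exact weighted solutions with largest weight $M$, the optimal error is found in closed form. For weighted solutions with normalized error $\varepsilon<1$, the best choice of weights gives $\varepsilon^{(2/\pi)\arctan(M/\nu)}$, to within absolute constants. For fixed $M/\nu$, the number of weights needed to reach this order is $\Theta(\log\frac1\varepsilon\log\log\frac1\varepsilon)$. The Richardson scheme has a strictly smaller exponent however its parameters are chosen.

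## 1. Introduction

Let $A\in R^{m\times n}$ $(m\ge n)$ and $B\in R^{p\times n}$ satisfy $\operatorname{rank}(B)=p$ and $N(A)\cap N(B)=\{0\}$. The problem

$$\text{(LSE)}\qquad \min_{Bx=d}\|Ax-b\|_2$$

then has exactly one solution $x_{LSE}$. The method of weighting approximates it by the minimizer $x(w)$ of

$$J_w(x)=\|b-Ax\|_2^2+w^2\|d-Bx\|_2^2 .$$

Only an unconstrained solver is required. However, large weights can spoil that solver's accuracy, and so one would like to recover $x_{LSE}$ from weights that stay below some ceiling $M$.

Van Loan [17] applied Richardson extrapolation to the weights $w_j=M\gamma^{-j}$, $j=0,\dots,k$, with $\gamma>1$. Let $\mu_1$ be the largest finite generalized singular value of $(A,B)$, and let $\sigma_n$ be the smallest singular value of $\binom AB$. Put $r_{LSE}=b-Ax_{LSE}$ and $\Delta^2=\|r_{LSE}\|_2^2-\min_x\|b-Ax\|_2^2$. His Theorem 4.1 states that the extrapolated vector $x$ satisfies

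$$
\begin{aligned}
&\text{(a)}\quad \|x-x_{LSE}\|_2\le \frac{\Delta\sqrt{1+\mu_1^2}}{2M\sigma_n}\,\theta^k,\\
&\text{(b)}\quad \|d-Bx\|_2\le\frac{\Delta}{2M}\,\theta^k,\\
&\text{(c)}\quad 0\le\|r_{LSE}\|_2-\|b-Ax\|_2\le\frac{\mu_1\Delta}{2M}\,\theta^k,
\end{aligned}\tag{1.1}
$$

where $\theta=\mu_1^2/(\mu_1^2+w_k^2)$. The $x(w_j)$ are assumed to be exact. He observed that little is gained until the weights reach $\mu_1$, and he left open how to choose the weights and the number of steps.

Much of the later work has concerned the stability of a single heavily weighted solve [7, 14] or the improvement of $x(w)$ by deferred correction [3, 4, 18]. Iterations of the latter kind can be accelerated by Krylov methods [2, 9]. They solve a sequence of problems with changing right-hand sides, whereas extrapolation combines independent solves with the original data.

Several results on extrapolation in other settings are relevant. Rational extrapolation has been applied to Tikhonov regularization [6], and Blaschke product estimates for combinations of resolvents are standard in rational Krylov theory [5]. It is also known that continuing an analytic function from data of accuracy $\varepsilon$ gives a fractional power of $\varepsilon$, with an exponent determined by potential theory [8, 10, 16]. We use that principle here.

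Our main result, Theorem 5.1, answers Van Loan's question. Suppose $\mu_1\le\nu$, and suppose each $x(w_j)$ is known to within $\varepsilon\Delta$, $0<\varepsilon<1$, in the norm

$$\|v\|_M=\left(\|Av\|_2^2+M^2\|Bv\|_2^2\right)^{1/2}.$$

We give explicit weights in $(0,M]$ and explicit coefficients for which the extrapolation error in this norm is at most

$$45\,\Delta\,\varepsilon^{\omega},\qquad \omega=\frac2\pi\arctan\frac M\nu. \tag{1.2}$$

No extrapolation rule with weights in $(0,M]$ can guarantee less than $\Delta\varepsilon^\omega/5$. All our optimality claims refer to this norm and to the rules defined in Section 2. They do not apply to deferred correction.

We begin by using the generalized singular value decomposition (GSVD) to reduce the choice of a rule to a scalar approximation problem. This exposes the limitations of the Richardson scheme. We then solve the scalar problem, first for exact and then for inexact data. In each case we also show how to proceed when no bound on $\mu_1$ is known.

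## 2. A GSVD Analysis of Extrapolation Rules

We need the following facts from [17, Section 2]. There are vectors $x_1,\dots,x_q$ and orthonormal sets $\{u_i\}$, $\{v_i\}$ such that

$$Ax_i=\mu_i\beta_iu_i,\qquad Bx_i=\beta_iv_i,\qquad \beta_i>0,\quad \mu_1\ge\dots\ge\mu_q>0,$$

and there are scalars $\rho_i$ with $\sum\rho_i^2=\Delta^2$ such that

$$x(w)-x_{LSE}=\sum_{i=1}^q\frac{\mu_i}{\mu_i^2+w^2}\,\frac{\rho_i}{\beta_i}\,x_i .$$

We assume $q\ge1$, since otherwise $x(w)=x_{LSE}$. The $x_i$ are orthogonal in the inner product belonging to $\|\cdot\|_M$, and $\|x_i\|_M=\beta_i\sqrt{\mu_i^2+M^2}$. Hence

$$x(w)-x_{LSE}=\sum_{i=1}^q\rho_iK(\mu_i,w)\frac{x_i}{\|x_i\|_M},\qquad K(t,w)=\frac{t\sqrt{t^2+M^2}}{t^2+w^2}. \tag{2.1}$$

The norm $\|\cdot\|_M$ controls all three quantities in (1.1). If $e=x-x_{LSE}$, then

$$\|e\|_2\le\frac{\|e\|_M}{\sigma_n\min(1,M)},\qquad \|d-Bx\|_2\le\frac{\|e\|_M}{M},\qquad \bigl|\,\|r_{LSE}\|_2-\|b-Ax\|_2\bigr|\le\|e\|_M. \tag{2.2}$$

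Fix $\nu>0$, $D>0$, $\varepsilon\ge0$ and a set $W=\{w_0,\dots,w_k\}$ of distinct weights in $(0,M]$. We consider all LSE problems, of any dimensions, with $\mu_1\le\nu$ and $\Delta\le D$. The data are vectors $\hat x_j$ such that

$$\|\hat x_j-x(w_j)\|_M\le\varepsilon D,\qquad j=0,\dots,k. \tag{2.3}$$

An *extrapolation rule* is any map that produces a vector $x$ from $b$, $d$ and the vectors $\hat x_j$, $A\hat x_j$, $B\hat x_j$. Its *worst-case error* is the supremum of $\|x-x_{LSE}\|_M$ over all such problems and data. A *linear rule* has the form $x=\sum c_j\hat x_j$ with fixed real coefficients satisfying $\sum c_j=1$. For such $c$ define

$$\Phi_c(t)=\sum_jc_jK(t,w_j),\qquad E(c)=\max_{0\le t\le\nu}|\Phi_c(t)|+\varepsilon\|c\|_1 ,$$

and let $E(W,\varepsilon)=\inf_cE(c)$.

**Theorem 2.1**

The linear rule $c$ has worst-case error $D\,E(c)$. No extrapolation rule has worst-case error less than $D\,E(W,\varepsilon)$.

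**Proof**

The upper bound $DE(c)$ follows from (2.1) and (2.3). For the lower bounds, take $t_i\in(0,\nu]$ and vectors $x^*$ and $\rho$, and set

$$A=\operatorname{diag}\frac{t_i}{\sqrt{t_i^2+M^2}},\quad B=\operatorname{diag}\frac{1}{\sqrt{t_i^2+M^2}},\quad b=Ax^*+\rho,\quad d=Bx^*. \tag{2.4}$$

Here $\|\cdot\|_M=\|\cdot\|_2$, the generalized singular values are the $t_i$, and

$$x_{LSE}=x^*,\qquad \Delta=\|\rho\|_2,\qquad x(w)=x^*+\operatorname{diag}(K(t_i,w))\rho .$$

The value $DE(c)$ is attained in dimension one. Let $t_1$ maximize $|\Phi_c|$, take $\rho=D$, and choose the signs of the errors in (2.3) so that all contributions agree.

Now replace $[0,\nu]$ in the definition of $E(c)$ by a finite grid $\{t_i\}\subset(0,\nu]$, and let $g$ be the resulting minimum over $c$. The $\Phi_c$ lie in a finite-dimensional space of continuous functions, so $g$ can be made arbitrarily close to $E(W,\varepsilon)$. By linear programming duality there are $a_i$ with $\sum|a_i|\le1$ and

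$$\Bigl|\sum_ia_iK(t_i,w_j)-g\Bigr|\le\varepsilon,\qquad j=0,\dots,k .$$

We may assume $\sum|a_i|=1$, by appending two copies of a grid point with opposite coefficients.

Define a unit vector $v$ with entries $\operatorname{sign}(a_i)|a_i|^{1/2}$. In (2.4) take $\rho_i=D|a_i|^{1/2}$ and $x^*=-Dgv$. Then $|v^Tx(w_j)|\le\varepsilon D$ for all $j$.

Let $Q=I-2vv^T$. The problem $(AQ,BQ,b,d)$ has the same norm, the same $\mu_1$ and the same $\Delta$. Its weighted solutions are $Qx(w)$, and its constrained solution is $-x^*$. The vectors $\hat x_j=(I-vv^T)x(w_j)$ satisfy (2.3) for both problems, and $Q\hat x_j=\hat x_j$. A rule therefore receives identical input from the two problems. Their solutions are $2Dg$ apart, so its error is at least $Dg$ on one of them. □

The optimality of linear methods is a classical theme in optimal recovery [12]. The reflection $Q$ allows the usual duality argument to be used here, where the matrices themselves are unknown to the rule.

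## 3. Limitations of the Richardson Scheme

Letting $\gamma\to1$ places many weights near $M$ and reduces the truncation error of the Richardson scheme. It also magnifies the errors in the data. The next result identifies the best compromise. Put $r=M/\nu$ and

$$\Lambda=\int_0^\infty\log(1+r^2e^{-x})\,dx,\qquad \omega_R=\frac{\Lambda}{\Lambda+\pi^2/4}.$$

**Theorem 3.1**

Let $c$ denote the Richardson rule for $w_j=M\gamma^{-j}$, $j=0,\dots,k$.

(a) For fixed $r$, $\ \inf_{\gamma>1,\,k\ge0}E(c)=\varepsilon^{\omega_R+o(1)}$ as $\varepsilon\to0$.

(b) $\omega_R<\omega$ for every $r>0$.

(c) For each $C\ge1$ there is a $C'>0$ such that, for all small $\varepsilon$, the bound $E(c)\le C\varepsilon$ requires $r\ge\exp\bigl(C'\sqrt{\log(1/\varepsilon)}\bigr)$.

**Proof**

The scheme interpolates by a polynomial in $w^{-2}$ and evaluates it at zero. This gives

$$\Phi_c(t)=\frac{t}{\sqrt{t^2+M^2}}\prod_{l=1}^k\frac{t^2}{t^2+w_l^2},$$

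which increases with $t$. The Richardson recursion gives

$$\sum_jc_jz^j=\prod_{l=1}^k\frac{1-\gamma^{-2l}z}{1-\gamma^{-2l}},$$

and setting $z=-1$ yields the familiar formula for $\|c\|_1$; see [13]. With $g=2\log\gamma$ we obtain

$$E(c)=\frac{e^{-P_k}}{\sqrt{1+r^2}}+\varepsilon e^{Q_k},\qquad P_k=\sum_{l=1}^k\log(1+r^2e^{-lg}),\quad Q_k=\sum_{l=1}^k\log\coth\frac{lg}2 .$$

Comparison with integrals shows that $gP_\infty\le\Lambda$. It also shows that, as $g\to0$,

$$gP_\infty\to\Lambda,\qquad gQ_\infty\to\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}4. \tag{3.1}$$

Taking $g=(\Lambda+\pi^2/4)/\log(1/\varepsilon)$ and $k$ large proves the upper bound in (a).

For the lower bound, note that on $[0,1)$ the function $\log(1+r^2x)$ is concave, $\log\frac{1+x}{1-x}$ is convex, and both vanish at zero. Their ratio therefore decreases with $x$, and so $P_k/Q_k$ increases with $k$. Fix $a\in(\omega_R,1)$. By (3.1) there is a $g_0>0$ such that $P_k\le a(P_k+Q_k)$ for all $k$ whenever $g<g_0$. For such $g$,

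$$\max\left(e^{-P_k},\,\varepsilon e^{Q_k}\right)\ge\left(e^{-P_k}\right)^{1-a}\left(\varepsilon e^{Q_k}\right)^a\ge\varepsilon^a .$$

For $g\ge g_0$ we have $P_k\le\Lambda/g_0$, so $E(c)$ is bounded away from zero. This proves (a).

Let $\vartheta=\operatorname{arccot}r$. Assertion (b) says that $4\Lambda/\pi^2<(\pi/2-\vartheta)/\vartheta$. Both sides vanish at $r=0$, and their derivatives with respect to $r$ are

$$\frac{8\log(1+r^2)}{\pi^2r}\qquad\text{and}\qquad\frac\pi2\Bigl(\frac{\sin\vartheta}{\vartheta}\Bigr)^2 .$$

For $r\le1$ the first is at most $8\log2/\pi^2$ and the second is at least $2/\pi$. For $r\ge1$ the first is at most $8/\pi^2$ and the second is at least $4/\pi$. This proves (b).

Finally, suppose $E(c)\le C\varepsilon$. If $k\ge1$, then $2/g\le\coth(g/2)\le C$. Hence $P_k\le C\Lambda/2$, and this also holds for $k=0$. It follows that

$$\tfrac12\log(1+r^2)+\tfrac12C\Lambda\ge\log\frac1{C\varepsilon}.$$

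Since $\Lambda=O(1+\log^2(1+r))$, we obtain (c). □

The exponent is asymptotically the fraction of the correct digits in the data that survives extrapolation. The formulas give the following values.

| $M/\nu$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| Richardson, $\omega_R$ | 0.004 | 1/4 | 0.832 | 0.947 |
| Optimal, $\omega$ | 0.063 | 1/2 | 0.937 | 0.994 |

## 4. The Extrapolation of Exact Solutions

In this section $\varepsilon=0$, and the weights $M=w_0>w_1>\dots>w_k>0$ are otherwise arbitrary. Define

$$\eta_j=\operatorname{arsinh}(w_j/\nu),\qquad H=\eta_0+2(\eta_1+\dots+\eta_k).$$

The scalar problem is then solved by a classical Chebyshev–Markov cosine fraction [1].

**Theorem 4.1**

We have $E(W,0)=\operatorname{sech}H$, and this value is attained by

$$c_j=\frac{\sinh(\eta_j+\eta_0)\prod_{l=1}^k\sinh^2(\eta_j+\eta_l)}{2\cosh H\,\sinh\eta_j\,\prod_{l\ne j}(\sinh^2\eta_j-\sinh^2\eta_l)},\qquad j=0,\dots,k. \tag{4.1}$$

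**Proof**

By scaling we may take $\nu=1$. For $0\le t\le1$ write

$$t\cosh\eta_j+i\sqrt{1-t^2}\,\sinh\eta_j=\sqrt{t^2+w_j^2}\;e^{i\psi_j(t)} .$$

Each $\psi_j$ decreases from $\pi/2$ to $0$. Put $\Theta=\psi_0+2(\psi_1+\dots+\psi_k)$. Then

$$\cos\Theta(t)=\frac{P(t)}{\sqrt{t^2+M^2}\,\prod_{l=1}^k(t^2+w_l^2)},\qquad P(t)=\frac12\sum_\pm\prod_l\left(t\cosh\eta_l\pm\sqrt{t^2-1}\,\sinh\eta_l\right),$$

where the last product contains $l=0$ once and every other index twice. Odd powers of the square root cancel. Thus $P$ is an odd polynomial of degree $2k+1$ with leading coefficient $\cosh H$, and there is a partial fraction expansion

$$\frac{P(t)}{t\cosh H\,\prod_{l=0}^k(t^2+w_l^2)}=\sum_{j=0}^k\frac{c_j}{t^2+w_j^2},\qquad \sum_jc_j=1 .$$

Evaluating the residues at $t=iw_j$ gives (4.1). For these coefficients $\Phi_c=\cos\Theta/\cosh H$.

This function takes the values $\pm\operatorname{sech}H$ alternately at the $k+1$ points of $(0,1]$ where $\Theta=0,\pi,\dots,k\pi$. If some $c'$ gave a smaller maximum, then $\Phi_c-\Phi_{c'}$ would be a nonzero function with $k$ positive zeros. But $\sum(c_j-c_j')=0$, so the numerator of $\sum(c_j-c'_j)/(t^2+w_j^2)$ has degree less than $k$ in $t^2$. This is a contradiction. □

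The Richardson rule has

$$E(c)=\operatorname{sech}\eta_0\prod_{j=1}^k\operatorname{sech}^2\eta_j ,$$

which is strictly larger than $\operatorname{sech}H$ whenever $k\ge1$. The ratio tends to $4^k$ as all $w_j/\nu\to\infty$. A small weight $w_j$, $j\ge1$, contributes about $2w_j/\nu$ to $H$, but only about $(w_j/\nu)^2$ to the corresponding Richardson exponent.

The coefficients (4.1) involve $\nu$. We can avoid this by minimizing the error directly, as is done in Craig-type Krylov methods [2]. Only a quadratic in $k$ unknowns has to be minimized.

**Corollary 4.2**

Let $V_j=J_{w_j}(x(w_j))$, and let $c$ minimize

$$J_M\Bigl(\sum_jc_jx(w_j)\Bigr)-2\sum_jc_jV_j\qquad\text{subject to}\quad\sum_jc_j=1 .$$

Put $x=\sum c_jx(w_j)$, and define $H$ with $\nu=\mu_1$. Then $x$ is the affine combination of the $x(w_j)$ nearest to $x_{LSE}$ in $\|\cdot\|_M$. Moreover, $\|x-x_{LSE}\|_M\le\Delta\operatorname{sech}H$, and

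(a) $\displaystyle\|x-x_{LSE}\|_2\le\frac{\Delta\sqrt{1+\mu_1^2}}{M\sigma_n}\operatorname{sech}H$,

(b) $\displaystyle\|d-Bx\|_2\le\frac\Delta M\operatorname{sech}H$,

(c) $\displaystyle0\le\|r_{LSE}\|_2-\|b-Ax\|_2\le2\Delta\operatorname{sech}^2H$.

**Proof**

Let $r_j=b-Ax(w_j)$ and $s_j=d-Bx(w_j)$. The normal equations $A^Tr_j=-w_j^2B^Ts_j$ imply

$$r_j^Tr_{LSE}=\|r_j\|_2^2+r_j^TA(x(w_j)-x_{LSE})=\|r_j\|_2^2+w_j^2\|s_j\|_2^2=V_j .$$

Thus every affine combination $x$ satisfies

$$\|x-x_{LSE}\|_M^2=J_M(x)-2\sum_jc_jV_j+\|r_{LSE}\|_2^2 .$$

This proves the first claim, and Theorems 2.1 and 4.1 give the second.

The error $e=x-x_{LSE}$ lies in the span of $x_1,\dots,x_q$, so $\|Ae\|_2\le\mu_1\|Be\|_2$. Hence $\sigma_n^2\|e\|_2^2\le(1+\mu_1^2)\|Be\|_2^2$. Since $M\|Be\|_2\le\|e\|_M$, we obtain (a) and (b).

For any $z$ we have $J_M(z)=V_0+\|z-x(M)\|_M^2$. Also, $e$ is orthogonal to $x-x(M)$ in the inner product of this norm. Therefore $J_M(x_{LSE})-J_M(x)=\|e\|_M^2$, that is,

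$$\|r_{LSE}\|_2^2-\|b-Ax\|_2^2=\|e\|_M^2+M^2\|Be\|_2^2 .$$

The right side lies between $0$ and $2\Delta^2\operatorname{sech}^2H$. Since $\|r_{LSE}\|_2\ge\Delta$, (c) follows. □

In (a) and (b), $\operatorname{sech}H$ replaces the factor $\theta^k/2$ of (1.1). It never exceeds $\theta^k\operatorname{sech}\eta_0$, and so it is at most $\theta^k/2$ once $M\ge\sqrt3\,\mu_1$. In (c) the new factor appears squared.

## 5. The Extrapolation of Inexact Solutions

Theorem 4.1 favors weights that cluster at $M$, but the coefficients (4.1) then become very large. When $\varepsilon>0$ the weights must be spread out. Put

$$\varphi=\arctan\frac M\nu,\qquad \omega=\frac{2\varphi}\pi,\qquad w(y)=\frac{\nu\sin\varphi}{\sqrt{\sinh^2y+\cos^2\varphi}} .$$

The function $w$ maps $[0,\infty)$ onto $(0,M]$. We propose the following procedure.

$$
\begin{aligned}
&L_0:=\log(10/\varepsilon);\qquad h:=\pi^2/(2L_0);\qquad N:=\lceil(6/\pi^2)L_0\log(4L_0)\rceil\\
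&\text{For } j=0,1,\dots,N\\
&\qquad \hat x_j:=\text{an approximation to } x(w(jh)) \text{ satisfying (2.3)}\\
&\qquad a_j:=(-1)^j\,\frac{\cosh(jh)\,\exp(-\cosh(jh/3))}{\sinh^2(jh)+\cos^2\varphi}\\
&a_0:=a_0/2\\
&x:=\Bigl(\sum_ja_j\hat x_j\Bigr)\Big/\sum_ja_j
\end{aligned}\tag{5.1}
$$

The doubly exponential factor permits early truncation of the sum. This device is borrowed from the quadrature rules of Takahasi and Mori [15].

**Theorem 5.1**

Let $M,\nu>0$, $0<\varepsilon<1$ and $L=\log(1/\varepsilon)$.

(a) If $\mu_1\le\nu$ and $\Delta\le D$, then (5.1) gives $\|x-x_{LSE}\|_M\le45D\varepsilon^\omega$.

(b) Every extrapolation rule, based on any finite set of weights in $(0,M]$, has worst-case error at least $D\varepsilon^\omega/5$.

(c) If a rule based on $k+1$ prescribed weights in $(0,M]$ has worst-case error at most $CD\varepsilon^\omega$, then

$$k+1\ge\frac L{\pi^2}\left(\log L-\frac{2\pi\log(5C)}{\sin2\varphi}\right).$$

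**Proof**

We first change variables so that $K$ becomes a convolution kernel. Let

$$t(s)=\frac{\nu\sin\varphi}{\sqrt{\cosh^2s-\cos^2\varphi}},\qquad S(z,y)=\frac{\operatorname{sech}(z-y)+\operatorname{sech}(z+y)}2=\frac{\cosh z\cosh y}{\cosh^2z+\sinh^2y}.$$

As $s$ runs over the real line, $t(s)$ covers $(0,\nu]$. For $t=t(s)$ and $w=w(y)$ we have

$$\frac{t^2}{t^2+w^2}=\frac{\cos^2\varphi+\sinh^2y}{\cosh^2s+\sinh^2y},\qquad\frac{\sqrt{t^2+M^2}}t=\frac{\cosh s}{\cos\varphi},$$

and so $K(t,w)=S(s,y)/S(i\varphi,y)$. To a linear rule with weights $w_j=w(y_j)$ we attach the function

$$F(z)=\sum_jc_j\frac{S(z,y_j)}{S(i\varphi,y_j)} .$$

It satisfies

$$F(i\varphi)=1,\qquad E(c)=\max_{s\in R}|F(s)|+\varepsilon\|c\|_1 . \tag{5.2}$$

Note that $S(i\varphi,y)$ is positive, decreases with $|y|$, and has integral $\pi$ over the real line.

*Proof of (a).* Put

$$\delta=\varepsilon/10,\qquad\lambda=\pi/h,\qquad\vartheta=\pi/2-\varphi,\qquad\Omega(y)=\exp(-\cosh(y/3)).$$

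Then $\lambda>1$, $e^{-\pi\lambda/2}=\delta<0.1$ and $e^{\lambda\vartheta}=\delta^{\omega-1}$. The rule (5.1) has $F(z)=T_N(z)/T_N(i\varphi)$, where

$$T_N(z)=\frac1\lambda\sum_{|j|\le N}(-1)^j\Omega(jh)\operatorname{sech}(z-jh).$$

Let $z$ be real or equal to $i\varphi$. Apply the residue theorem to $\Omega(y)\operatorname{sech}(y-z)/\sin\lambda y$ in the strip $|\operatorname{Im}(y-z)|\le\pi$. Use rectangles whose vertical sides pass midway between the points $jh$, so that the contributions of these sides tend to zero. The poles are the points $jh$ and $z\pm i\pi/2$, and we obtain

$$T_\infty(z)=\frac{i\,\Omega(z+i\pi/2)}{\sin\lambda(z+i\pi/2)}-\frac{i\,\Omega(z-i\pi/2)}{\sin\lambda(z-i\pi/2)}+R(z), \tag{5.3}$$

where $R(z)$ comes from the two horizontal sides.

Since $|\Omega(y)|=\exp\bigl(-\cosh(\operatorname{Re}y/3)\cos(\operatorname{Im}y/3)\bigr)$, we have $|\Omega|\le1$ throughout the strip. Also $|\sin\lambda y|\ge\sinh(\lambda|\operatorname{Im}y|)$, and $|\operatorname{sech}(y-z)|$ has integral $\pi$ along each horizontal side. Hence

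$$|R(z)|\le1/\sinh\lambda(\pi-\operatorname{Im}z).$$

The choice of $N$ gives $\cosh(Nh/3)\ge2L_0$, so that $\Omega(jh)\le\delta^2$ for $|j|>N$. Comparing sums with integrals, we find for real $s$ that

$$|T_N(s)-T_\infty(s)|\le\delta^2(1+1/\lambda)\le2\delta^2,\qquad|T_N(i\varphi)-T_\infty(i\varphi)|\le\delta^2 .$$

For real $s$ we have $|\Omega(s\pm i\pi/2)|\le e^{-\sqrt3/2}<1/2$. Thus (5.3) gives

$$|T_N(s)|\le\frac1{\sinh(\pi\lambda/2)}+\frac1{\sinh\pi\lambda}+2\delta^2\le2.5\,\delta .$$

At $z=i\varphi$, both residue terms in (5.3) are positive, and the second is $\Omega(-i\vartheta)/\sinh\lambda\vartheta\ge e^{-1}/\sinh\lambda\vartheta$. Furthermore, $|R(i\varphi)|\le\delta/\sinh\lambda\vartheta$ and $\delta\sinh\lambda\vartheta\le1/2$. Therefore

$$T_N(i\varphi)\ge\frac{e^{-1}-\delta-\delta/2}{\sinh\lambda\vartheta}\ge\frac1{5\sinh\lambda\vartheta}.$$

In particular, (5.1) is well defined, and

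$$\max_{s\in R}|F(s)|\le12.5\,\delta\sinh\lambda\vartheta\le6.25\,\delta^\omega .$$

To bound the coefficients, use $\Omega(jh)\le e^{-1}$ and $S(i\varphi,0)=1/\sin\vartheta\le\pi/(2\vartheta)$:

$$\|c\|_1=\frac{\sum_{|j|\le N}\Omega(jh)S(i\varphi,jh)}{\lambda T_N(i\varphi)}\le\frac5e\,\sinh(\lambda\vartheta)\Bigl(1+\frac\pi{2\lambda\vartheta}\Bigr)\le\frac{5(1+\pi)}{2e}\,e^{\lambda\vartheta}\le3.82\,\delta^{\omega-1}.$$

By (5.2), $E(c)\le(6.25+38.2)\delta^\omega\le45\varepsilon^\omega$. Theorem 2.1 now gives (a).

*Proof of (b) and (c).* By Theorem 2.1 it suffices to bound $E=E(c)$ from below for an arbitrary linear rule. We estimate $F$ on the line $\operatorname{Im}z=\pi/2$ in two ways.

First, $F(z+i\pi)=-F(z)$, so $|F|\le E$ on both edges of the strip $0\le\operatorname{Im}z\le\pi$. In this strip $F$ vanishes at infinity and has at most simple poles at $\pm y_j+i\pi/2$. The factors $\tanh((z\mp y_j-i\pi/2)/2)$ cancel these poles and have modulus one on the edges. The maximum principle gives, for real $x$,

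$$\log\frac{|F(x+i\pi/2)|}E\le U(x):=\sum_{j=0}^k\sum_\pm\log\coth\frac{|x\mp y_j|}2 .$$

Here $U\ge0$, and $\int_RU=(k+1)\pi^2$ by the integral in (3.1).

Second, $\|c\|_1\le E/\varepsilon$, so $\log(|F|/E)\le L+\log^+(|F|/\|c\|_1)$. Since $\log^+\tau\le(2/e)\sqrt\tau$, the two estimates combine to give

$$\log\frac{|F(x+i\pi/2)|}E\le\min(L,U(x))+\frac2e\left(\frac{|F(x+i\pi/2)|}{\|c\|_1}\right)^{1/2}. \tag{5.4}$$

Now consider the narrower strip $0<\operatorname{Im}z<\pi/2$. Harmonic measure at $i\varphi$ has, on the upper edge, the density

$$\kappa(x)=\frac1\pi\,\frac{\sin2\varphi}{\cosh2x+\cos2\varphi},\qquad\int_R\kappa=\omega .$$

We bound the mean of the last term in (5.4) by the classical argument of Kolmogorov and Smirnov. Split $F=F_+-F_-$ according to the signs of the $c_j$. In this strip $\operatorname{sech}(z-y)$ has positive real part for real $y$, so $\operatorname{Re}F_\pm\ge0$. Therefore

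$$|F|^{1/2}\le\sqrt2\,\operatorname{Re}\bigl(F_+^{1/2}+F_-^{1/2}\bigr).$$

The right side is nonnegative and harmonic. Its value at $i\varphi$ is at most $2\|c\|_1^{1/2}$, because $F_+(i\varphi)+F_-(i\varphi)=\|c\|_1$. Hence

$$\int_R|F(x+i\pi/2)|^{1/2}\kappa(x)\,dx\le2\|c\|_1^{1/2}. \tag{5.5}$$

The function $\log(|F|/E)$ is subharmonic in the narrower strip. It is bounded above apart from finitely many logarithmic singularities on the boundary, so it is majorized by its Poisson integral. It is nonpositive on the lower edge, and $F(i\varphi)=1$. From (5.4) and (5.5),

$$\log\frac1E\le\int_R\min(L,U)\,\kappa\,dx+\frac4e=\omega L-\int_R(L-U)_+\,\kappa\,dx+\frac4e .$$

Since $e^{4/e}<5$ and $U$ depends only on the weights,

$$E(W,\varepsilon)\ge\frac{\varepsilon^\omega}5\exp\int_R(L-U)_+\,\kappa\,dx . \tag{5.6}$$

This proves (b).

Under the hypothesis of (c), the integral in (5.6) is at most $\log(5C)$. The assertion is trivial if $L\le1$. Otherwise let $I$ be the interval $|x|\le\frac12\log L$. On $I$ we have $\kappa\ge\sin2\varphi/(2\pi L)$, and so

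$$L\log L-(k+1)\pi^2\le\int_I(L-U)_+\,dx\le\frac{2\pi L\log(5C)}{\sin2\varphi}.$$

This is (c). □

Bounds on the error and on both residuals follow from (a) and (2.2). Three further consequences are worth noting.

First, for fixed $M/\nu$ and $C$, part (c) requires $(1-o(1))\pi^{-2}L\log L$ weights as $\varepsilon\to0$. Procedure (5.1) uses asymptotically six times that number.

Second, $\varepsilon^{\omega}=\varepsilon\exp\bigl(\frac2\pi L\arctan\frac\nu M\bigr)$. An error of $O(D\varepsilon)$ is therefore attainable as $\varepsilon\to0$ exactly when $M/\nu$ is at least of order $L$. By Theorem 3.1(c), the Richardson scheme needs $M/\nu\ge\exp(C'\sqrt L)$.

Third, $\omega\le2M/(\pi\nu)$. In the worst case, only a small fraction of the digits survives when the weights are far below $\mu_1$. Thus the difficulty observed in [17] affects every extrapolation rule.

As in Section 4, a bound on $\mu_1$ can be dispensed with. We use Lepskii's selection principle [11].

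**Corollary 5.2**

Given $M$, $0<\varepsilon<1$ and $D\ge\Delta$, there is a rule with $O(L_0^2\log L_0)$ weights in $(0,M]$ that does not use $\mu_1$ and, under (2.3), satisfies

$$\|x-x_{LSE}\|_M\le370\,D\,\varepsilon^{\omega^*},\qquad\omega^*=\frac2\pi\arctan\frac M{\mu_1}.$$

**Proof**

Let $\ell=\lceil L\rceil$ and $\tau_i=45D\varepsilon^{i/\ell}$. Let $z_0$ be the approximation to $x(M)$, whose error is at most $2D$ by (2.1) and (2.3). For $0<i<\ell$, let $z_i$ be the result of (5.1) with $\nu=M\cot(\pi i/(2\ell))$. Return $z_i$ for the largest $i$ such that

$$\|z_i-z_l\|_M\le2\tau_l\qquad\text{for all } l<i .$$

Put $i^*=\lfloor\omega^*\ell\rfloor<\ell$. For $i\le i^*$ we have $\|z_i-x_{LSE}\|_M\le\tau_i$, by Theorem 5.1(a) when $i>0$. Thus $i^*$ passes the test, and the selected index is at least $i^*$. The returned vector is within $2\tau_{i^*}$ of $z_{i^*}$. Its error is therefore at most

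$$3\tau_{i^*}\le135D\varepsilon^{\omega^*-1/\ell}\le135e\,D\varepsilon^{\omega^*}.\qquad\square$$

## 6. Conclusions

Under the error model (2.3), the ratio of the largest usable weight to the largest finite generalized singular value determines how many digits extrapolation can guarantee. Procedure (5.1) attains that accuracy up to a constant. For a fixed ratio it also uses the optimal order of weights. Several questions remain.

(i) We have assumed (2.3) rather than derived it for a particular solver, and we have taken the final linear combination to be exact. How does (5.1) behave with actual sparse Q-R software? We have made no experiments.

(ii) What are the best constants in Theorem 5.1? In particular, do $(1+o(1))\pi^{-2}L\log L$ weights suffice?

(iii) Part (b) of that theorem covers adaptive selection from any finite list of weights, but part (c) assumes that the weights are prescribed. Can adaptivity reduce their number?

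(iv) What is the optimal exponent if a fixed number of rounds of deferred correction is allowed as well?
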